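\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,enumitem}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\muDR}{\mu_{\mathrm{DR}}}
\newcommand{\gap}{\Delta_{\mathrm{DR}}}
\newcommand{\Aout}{A^{\mathrm{o}}}
\newcommand{\psis}{\psi_{\mathrm{s}}}
\newcommand{\psic}{\psi_{\mathrm{c}}}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\Probe}{Probe}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\logit}{logit}

\title{Sharp Gap-Dependent Thresholds for Multi-Distribution Learning}
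\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanashiro and Jaillet bounded the error of multi-distribution learning with $k$ distributions and $l$ actions in terms of the suboptimality gaps of the actions. We determine how far such bounds can be improved when $k$ is large, including the leading constant. If the $i$th best action has gap at least $\Delta_i$, then under mild growth conditions the optimal budget for error probability $\delta$ is $(1+o(1))\frac k2\max_i\psi(k,i,\delta)^2/\Delta_i^2$, for an explicit function $\psi$. The formula reveals a discontinuous transition. With $l\le k$, a common gap $\Delta$ and $ck\log l/(2\Delta^2)$ samples, the optimal error probability tends to one for $c<2$ and equals $l^{1-c+o(1)}$ for $c>2$. The lower bound covers all adaptive algorithms and comes from a search game on a matrix with erasures. The matching algorithm does not need to know the gaps. We also obtain the exact asymptotics of the minimax simple regret, which is $(1+o(1))\sqrt{k\log l/T}$ for $l\le k^2$. When $l=k$, adaptivity saves asymptotically half of the samples.
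\end{abstract}

\tableofcontents

\section{Introduction}
In \textit{multi-distribution learning (MDL)}, a learner may sample from each member of a family $\Uc$ of $k$ distributions. It must then choose, from a set $\Ac$ of $l$ actions, one that does well on all of them. Writing $\mu(a;Q)$ for the mean reward of action $a$ under $Q$, the target is
\begin{align*}
\max_{a\in\Ac}\Big\{\muDR(a)\coloneqq\min_{Q\in\Uc}\mu(a;Q)\Big\}.
\end{align*}
A single sample from $Q$ can be used to evaluate every action. It is thus a noisy view of a whole column of the $l\times k$ matrix of means.

Hanashiro and Jaillet \cite{HJ} gave guarantees for this problem that depend on the gaps $\gap(a)\coloneqq\max_b\muDR(b)-\muDR(a)$. Their baseline, uniform exploration (UE), draws $n$ samples from each distribution and maximizes the empirical worst-case reward. For rewards in $[0,1]$ and $n$ large enough, they show that it selects a suboptimal action $a$ with probability at most
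\begin{align}\label{eq:HJ}
\exp\Big(-\frac n2\Big[\gap(a)-8\sqrt{\tfrac{\log k}{n}}\Big]^2\Big).
\end{align}
They deduce a simple regret of $O(\sqrt{k\log(kl)/T})$ from $T$ samples. They also propose an adaptive method, LCB-DR, which is tuned using the unknown gaps. Their paper contains no lower bounds.

We ask for the best guarantee that any algorithm can offer in terms of the gaps $\gap(a)$. When $l$ and $k$ are polynomially related, adaptivity turns out to change only the leading constant. The question therefore has to be answered at that precision.

\subsection{Main results}
For an integer $i\ge2$ and $\delta\in(0,1)$, let $\kappa=\min\{k,i\}$ and define
\begin{align}\label{eq:psi}
\psi(k,i,\delta)\coloneqq\max\bigg\{\underbrace{\max_{m\in[1,\kappa]}\Big(\sqrt{\log m}+\sqrt{\log\tfrac im}\Big)}_{\psis(k,i)},\ \underbrace{\sqrt{\log\tfrac\kappa\delta}+\sqrt{\log\tfrac i\kappa}}_{\psic(k,i,\delta)}\bigg\}.
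\end{align}
Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item In Section~\ref{sec:lb}, we give Bernoulli instances with common gap $\Delta$ on which every algorithm with error at most $\delta$ needs $(1-o(1))k\psi(k,l,\delta)^2/(2\Delta^2)$ samples.

\item In Section~\ref{sec:ub}, we add a short adaptive phase to UE. It does not use the gaps, and it allows any dependence between the rewards of different actions. Together with (i), this gives the optimal budget when the $i$th best action has gap at least $\Delta_i$ (Section~\ref{sec:budget}):
\begin{align*}
T^*=(1+o(1))\,\frac k2\,\max_{2\le i\le l}\frac{\psi(k,i,\delta)^2}{\Delta_i^2}.
\end{align*}

\item The optimal error exponent is discontinuous in the budget. For $l\le k$ and a common gap $\Delta$, the error probability falls from $1-o(1)$ to roughly $1/l$ as $T$ crosses $k\log l/\Delta^2$ (Section~\ref{sec:budget}).

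\item In Section~\ref{sec:compare}, we show that the minimax simple regret is asymptotically
\begin{align*}
\underbrace{\psis(k,l)\sqrt{\frac k{2T}}}_{\text{adaptive}}\qquad\text{vs.}\qquad\underbrace{\big(\sqrt{\log k}+\sqrt{\log l}\big)\sqrt{\frac k{2T}}}_{\text{non-adaptive}}.
\end{align*}
\end{enumerate}
These statements concern large $k$ and small gaps. The precise conditions, and the non-asymptotic bounds behind them, appear in the sections indicated.

\subsection{Related work}
MDL grew out of collaborative PAC learning \cite{BHPQ}. A learner that may output a mixture of actions reaches accuracy $\epsilon$ with $O((\log l+k\log(k/\delta))/\epsilon^2)$ samples \cite{HJZ}, and there are analogous bounds for VC classes \cite{Peng,ZZCDL}. Rates under bounded label noise are studied in \cite{HSJ}. As in \cite{HJ}, our learner outputs a single action. The closest earlier lower bound is due to Zhang et al.\ \cite{ZZCDL}, who show that such learners can need $\Omega(dk/\epsilon^2)$ samples for classes of VC dimension $d$. We take from them the idea of letting each suboptimal action fail on just one distribution. Their result gives the order of growth. To our knowledge, the leading constant, its dependence on $(k,l,\delta)$ and the transition in (iii) are new.

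Max-min identification has also been studied when each sample reveals one entry of the matrix \cite{GKK,LWH,LNJ}. Our thresholds come from the sharing of samples between actions, which that model lacks. In fixed-budget bandits, no algorithm is optimal on every instance \cite{CL,Deg}, which is why we take the worst case over instances with given gaps. Leading constants have been studied for adaptive sparse recovery \cite{Castro} and for PAC best-arm identification, where Hassidim et al.\ \cite{HKS} give an algorithm that is optimal among elimination methods.

Several of our tools have precedents. Granting an algorithm free noisy observations, followed by a limited number of exact ones, is a device of Feige et al.\ \cite{FRPU}. Simchowitz et al.\ \cite{SJR} showed that, at moderate confidence, finding a good allocation has a cost that change-of-measure bounds miss. Our algorithm uses median elimination \cite{EMM}, resampling of suspicious coordinates \cite{HCN}, an order-statistic test in the spirit of higher criticism \cite{DJ}, and random finalists as in \cite{HKS}. Its progress resembles that of a peeling decoder for erasure codes \cite{LMSS}.

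\section{Preliminaries}
\noindent\textbf{Notation.} Logarithms are natural, $[k]=\{1,\dots,k\}$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. We write $\lesssim$ for an inequality that holds up to a universal constant.

\subsection{Multi-distribution learning}
An instance consists of a known reward function $r:\Ac\times\Xc\to[0,1]$ and an indexed family $\Uc$ of unknown distributions on $\Xc$, with $l=|\Ac|\ge2$ and $k=|\Uc|\ge2$. The means are $\mu(a;Q)=\Eb_{X\sim Q}\,r(a,X)$.

An algorithm with budget $T$ draws at most $T$ independent samples and outputs $\Aout\in\Ac$. It may randomize, and it may choose each distribution to sample in light of the earlier samples. It is \textit{non-adaptive} if its sample sizes do not depend on the data. Its \textit{error probability} is $\Pb(\gap(\Aout)>0)$ and its \textit{simple regret} is $\Eb\,\gap(\Aout)$.

Let $\muDR^*=\max_a\muDR(a)$, and for each $a$ fix a minimizer $Q_a^*$ of $\mu(a;\cdot)$. For the analysis, we list the actions as $a_1,\dots,a_l$ in order of nondecreasing gap and set $a^*=a_1$.

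\subsection{Complexity measures}\label{sec:complexity}
A \textit{gap profile} $\boldsymbol\Delta$ is a sequence $0<\Delta_2\le\dots\le\Delta_l\le1/4$. Let $T^*(k,\boldsymbol\Delta,\delta)$ be the least budget with which some algorithm has error probability at most $\delta$ on every instance satisfying $\gap(a_i)\ge\Delta_i$ for all $i\ge2$. The algorithm may depend on the profile.

We call $\psis$ the \textit{search term} and $\psic$ the \textit{confidence term} of \eqref{eq:psi}. Maximizing over $m$ gives
\begin{align*}
\psis(k,i)=\begin{cases}\sqrt{2\log i},&i\le k^2,\\ \sqrt{\log k}+\sqrt{\log(i/k)},&i>k^2.\end{cases}
\end{align*}
Both terms are nondecreasing in $i$, and
\begin{align}\label{eq:psi-facts}
\log(i/\delta)\le\psi(k,i,\delta)^2\le2\log(i/\delta),\qquad\psi(k,i,\delta)\le\psis(k,i)+\sqrt{\log(1/\delta)}.
\end{align}

The following intuition for the search term guides both proofs. Take $n$ samples from each distribution and split the gap as $\Delta\sqrt{2n}=x+y$. With probability about $e^{-x^2}$, the worst entry of a suboptimal action is overestimated by $x/\sqrt{2n}$. It then resembles a harmless entry underestimated by $y/\sqrt{2n}$, and these occur with frequency about $e^{-y^2}$. So about $le^{-x^2}$ actions remain in contention, each with its own fraction $e^{-y^2}$ of suspicious distributions. Resampling all of these is cheap only if $le^{-x^2-y^2}\ll1$. Requiring this for every $m=e^{y^2}\in[1,k\wedge l]$ leads to $\psis$.

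\subsection{Algorithmic tools}
We need a subroutine that estimates a minimum for all actions at once, with no logarithmic dependence on the number of distributions. It is a parallel form of median elimination, described in Appendix~\ref{app:probe}.

\begin{lemma}[Probing]\label{lem:probe}
For nonempty $S\subset\Uc$ and $\nu\in\mathbb N$, there is a procedure $\Probe(S,\nu)$ that draws at most $5|S|\nu$ fresh samples and returns $e:\Ac\to[0,1]$ with the following property. For every $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{align*}
\max_{a\in\Ac}\Big|e(a)-\min_{Q\in S}\mu(a;Q)\Big|\le9\sqrt{\frac{\log(10l^2/\beta)}{\nu}}.
\end{align*}
\end{lemma}

\section{Lower bounds}\label{sec:lb}
We first describe the hard instances and then the game that explains their difficulty. The proofs are in Appendix~\ref{app:lb}.

\subsection{Planted instances}
Let $\Ac=[l]$, $\Xc=\{0,1\}^l$ and $r(a,x)=x_a$. A \textit{planted instance} with gap $\Delta$ is specified by an action $a^*$ and an index $W_a\in[k]$ for each $a\ne a^*$. The distributions $Q_1,\dots,Q_k$ have independent Bernoulli coordinates with means
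\begin{align*}
\mu(a;Q_j)=\begin{cases}1/2-\Delta,&a\ne a^*\text{ and }j=W_a,\\1/2,&\text{otherwise.}\end{cases}
\end{align*}
Every action other than $a^*$ has gap exactly $\Delta$.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $\eta\in(0,1/2]$, $k\ge800/\eta^3$, $\Delta\in(0,1/4]$ and $\delta\in(0,1-\eta]$. Suppose that an algorithm with budget $T$ has error probability at most $\delta$ on every planted instance with gap $\Delta$. Then
\begin{align}\label{eq:theta}
\theta\coloneqq\Delta\sqrt{\frac{2T}{(1-\eta)(1-4\Delta^2)k}}\ \ge\ \psi(k,l,\delta)-\frac{11}{\sqrt\eta}.
\end{align}
If the algorithm is non-adaptive and $l\ge800/\eta^3$, then also $\theta\ge\sqrt{\log k}+\sqrt{\log l}-11/\sqrt\eta$.
\end{theorem}

The theorem allows $\delta=1-\eta$, so below the threshold an algorithm fails with probability close to one.

\begin{remark}[Mixtures]
Averaging over the $k$ distributions shows that a mixture $\pi$ of actions has worst-case reward at most $1/2-(1-\pi(a^*))\Delta/k$. If its regret is below $\Delta/(2k)$, then $\pi(a^*)>1/2$. Theorem~\ref{thm:lb} therefore also applies to learners that output a mixture and must reach this accuracy.
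\end{remark}

\subsection{The erasure game}
The game has parameters $p,q\in(0,1)$ and $\eta\in(0,1/2]$, and is played on an $l\times k$ array.
\begin{enumerate}
\item A row $a^*$ is chosen uniformly. Every other row $a$ receives one \textit{mark}, in an independent uniform column $W_a$.
\item Independently, each unmarked cell is \textit{erased} with probability $p$ and each marked cell with probability $q$. The player sees which cells are erased, and sees whether each remaining cell is marked.
\item The player adaptively \textit{opens} at most $(1-\eta)k$ columns, one at a time. Opening a column displays all of its marks.
\item The player names a row $\hat A$, and errs if $\hat A\ne a^*$.
\end{enumerate}
A player is \textit{oblivious} if its set of opened columns does not depend on what it sees.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $\Delta\le1/4$ and define $\theta$ as in \eqref{eq:theta}. Suppose that $p,q\le1-\eta/4$ and
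\begin{align*}
\theta\le\sqrt{\log(1/p)}+\sqrt{\log(1/q)}-4/\sqrt\eta.
\end{align*}
Then every algorithm with budget $T$ yields a player whose error probability equals that of the algorithm on a uniformly random planted instance. A non-adaptive algorithm yields an oblivious player.
\end{lemma}

\begin{proposition}[Hardness of the game]\label{prop:game}
Every player satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item $\Pb(\hat A=a^*)\le\frac{100}{\eta^2}\big(\frac1{kp}+\frac1{lpq}\big)$.
\item If $kp\le1/2$ and $lq\ge8k/\eta^2$, then $\Pb(\hat A\ne a^*)\ge\eta kp/8$.
\item If $p=1-\eta/4$ and $lq\le1/2$, then $\Pb(\hat A\ne a^*)\ge\eta lq/64$.
\item If the player is oblivious, then $\Pb(\hat A=a^*)\le\frac{32}{\eta kp}+\frac2{\eta lq}$.
\end{enumerate}
\end{proposition}

Part (a) gives the search term and is the main step. About $lq$ rows have their mark erased. To single out $a^*$, the player must open most of the erased cells in its row. A union bound over all $2^k$ possible opened sets shows that this can be done for only a small fraction of those $lq$ rows, even with hindsight. A stopping argument then shows that $a^*$ is not much more likely than the others to be in that fraction.

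Parts (b) and (c) give the confidence term. In (b), a single erasure makes $a^*$ look like one of many suboptimal rows. In (c), a single suboptimal row looks like $a^*$.

\section{Peeling}\label{sec:ub}
\textit{Uniform exploration with peeling (UE-P)} takes as input a sample size $n$, a confidence level $\delta\in(0,1/2]$, an integer $h\ge2$ and a tolerance $\epsilon\ge0$. For exact identification we take $\epsilon=0$. Set
\begin{gather*}
\Lambda=\log\frac l\delta,\qquad\omega=\sqrt{\frac\Lambda h},\qquad\sigma=\frac1{\sqrt{2n}},\qquad\nu=500hn,\qquad J=\Big\lfloor\frac k{50000h^4}\Big\rfloor,\\
\rho_j=\sqrt{\log\frac{e^2k}j+\frac1j\log\frac5\delta}\qquad(j\in[k]).
\end{gather*}
The algorithm first draws $n$ samples from each distribution and computes the empirical means $\hat\mu(a;Q)$. For each $a$, it sorts them as $\hat\mu_{(1)}(a)\le\dots\le\hat\mu_{(k)}(a)$. Let $F_j(a)$ be the set of the first $j$ distributions in this order, with $F_0(a)=\emptyset$. These quantities are never updated.

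The algorithm then refines an optimistic index $u(a)$ using two kinds of probes. A \textit{wide} probe examines a few suspicious distributions for each of many leading actions. A \textit{deep} probe examines $J$ suspicious distributions for one random leading action. As actions drop out of contention, wide probes can go further down the list of each remaining action, which removes more of them. The number of contenders is unknown, so each round tries a grid of values $m$ for it.

\begin{algorithm}
\caption{Uniform exploration with peeling (UE-P)}
\begin{algorithmic}[1]
\Require $n,\delta,h,\epsilon$.
\State Draw $n$ samples from each distribution and set $u(a)=\min_{j\in[k]}\{\hat\mu_{(j)}(a)+\sigma\rho_j\}$.
\For{$t=1,\dots,5h$}
\State Sort the actions by decreasing $u$, and let $\Top(m)$ denote the first $\lceil m\rceil$.
\For{$m=1,l^{1/h},l^{2/h},\dots,l$}
\State (Wide) Run $\Probe\big(\bigcup_{a\in\Top(m)}F_{\lfloor J/(2m)\rfloor}(a),\nu\big)$, unless this set is empty.
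\State (Deep) Draw $b$ uniformly from $\Top(m)$ and let $e=\Probe(F_J(b),\nu)$.
\State Record $b$ as a finalist with score $\min\{e(b),\ \hat\mu_{(J)}(b)-\epsilon\}$.
\EndFor
\State For every $a$ and every probe output $e$ of this round, set $u(a)\gets u(a)\wedge(e(a)+\sigma\omega)$.
\EndFor
\Ensure A finalist $\Aout$ with the highest score.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[UE-P guarantee]\label{thm:ub}
There is a universal constant $C_0$ such that the following holds whenever $\Lambda\ge C_0h\log\Lambda$ and $k\ge C_0h^5$. UE-P draws at most $(1+1/h)kn$ samples. Suppose that
\begin{align}\label{eq:cond}
\sqrt{2n}\,\gap(a_i)\ge\psi(k,i,\delta)+6\omega\qquad\text{for every $i$ with }\gap(a_i)>\epsilon.
\end{align}
Then $\gap(\Aout)\le\epsilon+2\sigma\omega$ with probability at least $1-\delta$. If moreover $\epsilon=0$, the error probability is at most $\delta$.
\end{theorem}

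The proof is in Appendix~\ref{app:ub}. Its main difficulty is that rewards may be dependent across actions, so one unlucky batch of samples can hide many suboptimal actions at once. We show that fewer than $2h$ distributions do this, and that the deep probes find them when they matter.

\section{Sharp rates}\label{sec:sharp}
We now combine the two bounds. The proofs are in Appendix~\ref{app:sharp}.

\subsection{The optimal budget}\label{sec:budget}
\begin{theorem}[Optimal gap-dependent budget]\label{thm:main}
Define
\begin{align*}
\Gamma=\max_{2\le i\le l}\frac{\psi(k,i,\delta)^2}{\Delta_i^2},\qquad\lambda=\Gamma\Delta_2^2,\qquad\Lambda=\log\frac l\delta.
\end{align*}
Along any sequence of parameters with $\delta\le1/2$, $\Delta_l\to0$, $\lambda/\log\Lambda\to\infty$ and $\lambda k^{1/5}/\Lambda\to\infty$,
\begin{align*}
T^*(k,\boldsymbol\Delta,\delta)=(1+o(1))\,\frac{k\Gamma}2.
\end{align*}
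\end{theorem}

By \eqref{eq:psi-facts}, $\lambda\ge\max\{\log(2/\delta),\Lambda\Delta_2^2/\Delta_l^2\}$. The last two conditions therefore hold whenever $k\to\infty$, $l/\delta\to\infty$, and either $\Delta_l=O(\Delta_2)$ or $\log l=O(\log(1/\delta))$.

In particular, a common gap $\Delta$ requires no relation between $k$, $l$ and $\delta$. In that case, \eqref{eq:HJ} guarantees error at most $\delta$ once $\Delta\sqrt{2T/k}\ge2\sqrt{\log(l/\delta)}+8\sqrt{2\log k}$. Theorem~\ref{thm:main} says that, to first order, the right-hand side can be lowered to $\psi(k,l,\delta)$ and no further.

\begin{corollary}[Discontinuous transition]\label{cor:jump}
Let $l\to\infty$, $k\ge l$, $\Delta\to0$ and $T=(c+o(1))k\log l/(2\Delta^2)$ for a fixed $c>0$. Let $p^*$ be the minimax error probability over instances with $\gap(a_2)\ge\Delta$. Then
\begin{align*}
p^*=\begin{cases}1-o(1),&c<2,\\l^{1-c+o(1)},&c>2.\end{cases}
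\end{align*}
\end{corollary}

The confidence term alone would suggest an error of $l^{1-c}$ for every $c>1$. This is correct for $c>2$, but for $1<c<2$ the search term makes success all but impossible.

\subsection{Adaptive vs.\ non-adaptive}\label{sec:compare}
\begin{corollary}[Minimax simple regret]\label{cor:regret}
Let $k,l\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $T/(k\log l)\to\infty$, the minimax simple regret is $(1+o(1))\psis(k,l)\sqrt{k/(2T)}$.
\item If $T/(k\log(kl))\to\infty$, the minimax simple regret among non-adaptive algorithms is $(1+o(1))(\sqrt{\log k}+\sqrt{\log l})\sqrt{k/(2T)}$, and UE attains it.
\end{enumerate}
\end{corollary}

Thus the $\log k$ in the distribution-independent bound of \cite{HJ} is necessary without adaptivity and can be removed with it. For $l=k^\gamma$, a non-adaptive learner needs more samples than an adaptive one by the asymptotic factor
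\begin{align*}
\frac{(1+\sqrt\gamma)^2}{2\gamma}\quad(\gamma\le2),\qquad\qquad\Big(\frac{1+\sqrt\gamma}{1+\sqrt{\gamma-1}}\Big)^2\quad(\gamma\ge2).
\end{align*}
This factor diverges as $\gamma\to0$, equals $2$ at $\gamma=1$, and tends to $1$ as $\gamma\to\infty$. When $\log l/\log k\to\infty$, UE is minimax optimal among all algorithms, including its constant.

\section{Discussion}
For large $k$, we have identified to first order the best guarantee for MDL in terms of the gaps $\gap(a)$. Its distinctive feature is the search term, which arises because many actions compete for the same follow-up samples.

Our results are worst-case within a gap profile. They do not rule out further gains from small variances or from gaps between distributions, which non-uniform exploration and LCB-DR exploit in \cite{HJ}. The constants in UE-P are large, so it establishes the threshold without being a practical method. We leave open the width of the transition window, the exact constants for bounded $k$, and whether one algorithm can attain the optimal budget for all $\delta$ at once.

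\appendix

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}
Let $s_0=s=|S|$ and $s_j=\lceil s/(4^jl)\rceil$ for $j\ge1$. Let $R$ be the least $j\ge1$ with $s_j=1$. Start from $S_0(a)=S$ for each action $a$.

In stage $j=0,\dots,R$, draw $2^j\nu$ fresh samples from each member of $\bigcup_aS_j(a)$. If $j<R$, let $S_{j+1}(a)$ consist of the $s_{j+1}$ members of $S_j(a)$ on which $a$ has the smallest empirical means in this stage. Let $e(a)$ be the stage-$R$ empirical mean of $a$ on the single member of $S_R(a)$.

\paragraph{Cost.} For $1\le j\le R$, the union has at most $4^{1-j}s$ members. This is clear for $j=1$. For $j\ge2$, the inequality $s_{j-1}\ge2$ gives $s/(4^jl)>1/4$, and hence $ls_j\le4^{1-j}s$. The total cost is at most $s\nu(1+4\sum_{j\ge1}2^{-j})=5s\nu$.

\paragraph{Accuracy.} Let $z=\beta/(10l^2)$ and $\gamma_j^2=(j+1)\log(1/z)/(2^{j+1}\nu)$. By Hoeffding's inequality, a stage-$j$ empirical mean errs by more than $\gamma_j$ in a given direction with conditional probability at most $z^{j+1}$.

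Fix $a$ and $j<R$. The minimum of $\mu(a;\cdot)$ grows by at most $2\gamma_j$ from $S_j(a)$ to $S_{j+1}(a)$, unless a fixed minimizer is overestimated by more than $\gamma_j$ or at least $s_{j+1}$ members are underestimated by more than $\gamma_j$. Since $s_j\le4ls_{j+1}$, Markov's inequality bounds the probability of these exceptions by $5lz^{j+1}$. The final estimate errs by more than $\gamma_R$ with probability at most $2z^{R+1}$.

Summing over actions and stages, the failure probability is at most $5l^2z/(1-z)\le\beta$. Otherwise, every error is at most
\begin{align*}
2\sum_{j\ge0}\gamma_j=\sqrt{\frac{2\log(1/z)}\nu}\sum_{j\ge0}\sqrt{\frac{j+1}{2^j}}\le9\sqrt{\frac{\log(1/z)}\nu},
\end{align*}
because Cauchy--Schwarz bounds the last sum by $(1-2^{-1/2})^{-3/2}<6.31$. \qed

\section{Proofs of Section~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Lemma~\ref{lem:reduction}}
Let $n=\lfloor T/((1-\eta)k)\rfloor$ and $B_z=\Ber(z)^{\otimes n}$. We first construct a probability measure $R$ on $\{0,1\}^n$ such that
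\begin{align}\label{eq:common}
B_{1/2}\ge pR\qquad\text{and}\qquad B_{1/2-\Delta}\ge qR.
\end{align}
This is trivial for $n=0$, so assume that $n\ge1$. Put $w=1/\sqrt\eta$, $v=(1-4\Delta^2)/4\ge3/16$ and $d(y,z)=|y-z|\sqrt{n/(2v)}$. Since $d(1/2,1/2-\Delta)\le\theta$, the hypothesis provides a $y\in[1/2-\Delta,1/2]$ with
\begin{align*}
d(y,1/2)\le\big(\sqrt{\log(1/p)}-2w\big)_+,\qquad d(y,1/2-\Delta)\le\big(\sqrt{\log(1/q)}-2w\big)_+.
\end{align*}
Let $\Sigma$ be the sum of the $n$ coordinates. Let $R$ be $B_y$ conditioned on the event $|\Sigma-ny|\le w\sqrt n$, which has probability at least $1-\eta/4$ by Chebyshev's inequality.

Take $z\in\{1/2,1/2-\Delta\}$ and $d=d(y,z)$. We have $x(1-x)\ge v$ for all $x$ between $y$ and $z$. On the support of $R$, it follows that
\begin{align*}
\log\frac{B_y}{B_z}=n\kl(y,z)+(\Sigma-ny)(\logit y-\logit z)\le\frac{n(y-z)^2}{2v}+\frac{w\sqrt n\,|y-z|}v\le d^2+4wd,
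\end{align*}
where $\kl$ is the binary relative entropy and $\logit x=\log\frac x{1-x}$. Hence $B_z\ge(1-\eta/4)e^{-d^2-4wd}R$.

Consider $z=1/2$. If $d=0$, the coefficient is $1-\eta/4\ge p$. Otherwise $d^2+4wd\le\log(1/p)-4w^2$, and the coefficient is at least $(1-\eta/4)e^{4/\eta}p\ge p$. The same argument applies to $z=1/2-\Delta$ and $q$. This proves \eqref{eq:common}.

The player now simulates the algorithm. Independently for each cell $(a,j)$, it generates the first $n$ rewards of action $a$ under $Q_j$ from
\begin{itemize}
\item $R$, if the cell is erased;
\item $(B_{1/2}-pR)/(1-p)$, if the cell is visibly unmarked;
\item $(B_{1/2-\Delta}-qR)/(1-q)$, if the cell is visibly marked.
\end{itemize}
When the algorithm requests an $(n+1)$st sample from $Q_j$, the player opens column $j$. It then knows $Q_j$ and generates all further samples from it exactly. Given the marks, the simulated data have the law of the corresponding planted instance.

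Each opened column accounts for more than $T/((1-\eta)k)$ samples, so at most $(1-\eta)k$ columns are opened. For a non-adaptive algorithm, the opened set depends only on its internal randomness. \qed

\subsection{Proof of Proposition~\ref{prop:game}}
By averaging, we may assume that the player is deterministic. We extend its strategy to arrays with any number of markless rows, still opening at most $(1-\eta)k$ columns.

For $D\subset[l]$, let $\Pb_D$ be the law of the game when exactly the rows in $D$ have no mark. We abbreviate $\Pb_{\{a\}}$ to $\Pb_a$ and $\Pb_{\{a,b\}}$ to $\Pb_{ab}$. Let $E_a$ be the set of columns erased in row $a$, and let $O$ be the final set of opened columns.

A \textit{transcript} $\tau$ is everything displayed up to some moment. Let $U_a(\tau)$ be the number of columns of $E_a$ that are unopened at that moment. If $a\notin D$ and $\tau$ displays no mark in row $a$, then
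\begin{align}\label{eq:lr}
\Pb_D(\tau)=\frac{q\,U_a(\tau)}{pk}\,\Pb_{D\cup\{a\}}(\tau).
\end{align}
Indeed, the probability of a transcript factors over rows. The mark of row $a$ must lie in one of $U_a(\tau)$ cells. Each of these has prior probability $1/k$ and replaces one factor $p$ by $q$.

Put $u=\eta kp/2$. We use the following Chernoff bound: a binomial variable with mean at least $2u$ is at most $3u/2$ with probability at most $e^{-u/16}$. Note that $e^{-u/16}\le32/(\eta kp)$.

\paragraph{Part (a).} We may assume that $u\ge2$, since the bound exceeds one otherwise. For a set $O'$ of at most $(1-\eta)k$ columns, define under $\Pb_\emptyset$
\begin{align*}
X_{O'}=\big|\{a:\ W_a\in E_a,\ |E_a\setminus O'|<u+1\}\big|.
\end{align*}
Given $W_a\in E_a$, the variable $|E_a\setminus O'|$ stochastically dominates a binomial with mean at least $2u$. Also $u+1\le3u/2$. So $X_{O'}$ is a sum of $l$ independent indicators, each with mean at most $qe^{-u/16}$, and $\Eb_\emptyset\exp(uX_{O'}/16)\le e^{lq}$. There are at most $2^k$ sets $O'$, so Jensen's inequality gives
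\begin{align}\label{eq:few}
\Eb_\emptyset X_O\le\Eb_\emptyset\max_{O'}X_{O'}\le\frac{16(k+lq)}u.
\end{align}

Fix $a$. Stop the game at the first moment, possibly the start, at which $U_a<u+1$. If there is no such moment, stop at the end. Let $G_a$ be the event that
\begin{itemize}
\item $|E_a|\ge u$ and the stopped transcript displays no mark in row $a$, and
\item either $U_a<u+1$ at the stopping time, or the game ends with $\hat A=a$.
\end{itemize}
This event is determined by the stopped transcript. Each opening lowers $U_a$ by at most one, so on $G_a$ we have $U_a\ge u$ at the stopping time. By \eqref{eq:lr},
\begin{align*}
\Pb_a(\hat A=a)\le\Pb_a(|E_a|<u)+\Pb_a(G_a)\le\frac{32}{\eta kp}+\frac2{\eta q}\Pb_\emptyset(G_a).
\end{align*}
Under $\Pb_\emptyset$, the event $G_a$ implies that $a=\hat A$ or that $a$ is counted by $X_O$. Averaging over $a$ and using \eqref{eq:few},
\begin{align*}
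\Pb(\hat A=a^*)\le\frac{32}{\eta kp}+\frac2{\eta ql}\Big(1+\frac{32}{\eta p}+\frac{32lq}{\eta kp}\Big)\le\frac{100}{\eta^2}\Big(\frac1{kp}+\frac1{lpq}\Big).
\end{align*}

\paragraph{Part (b).} Under $\Pb_\emptyset$, let $N_j$ count the rows with $W_a=j$ and $E_a=\{j\}$. This variable is binomial with mean
\begin{align*}
\zeta=\frac{lq(1-p)^{k-1}}k\ge\frac{lq}{2k}\ge\frac4{\eta^2},
\end{align*}
so $\Eb_\emptyset|N_j-\zeta|\le\sqrt\zeta\le\eta\zeta/2$. At least $\eta k$ columns stay unopened. Hence
\begin{align*}
\Eb_\emptyset\sum_{j\notin O}N_j-1\ge\eta k\zeta-\sum_{j=1}^k\Eb_\emptyset|N_j-\zeta|-1\ge\frac{\eta k\zeta}2-1\ge\frac{\eta k\zeta}4\ge\frac{\eta lq}8.
\end{align*}
Apply \eqref{eq:lr} to the complete transcripts with $|E_a|=U_a=1$, no mark displayed in row $a$, and $\hat A\ne a$. This gives
\begin{align*}
\Pb_a(\hat A\ne a)\ge\frac{pk}q\,\Pb_\emptyset\big(E_a=\{W_a\},\ W_a\notin O,\ \hat A\ne a\big).
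\end{align*}
The probabilities on the right sum over $a$ to at least $\eta lq/8$. Averaging over $a$ proves the claim.

\paragraph{Part (c).} For a pair $\{a,b\}$, let $F_{ab}$ be the set of complete transcripts with three properties: all other rows display their marks from the start, rows $a$ and $b$ never display a mark, and each of these two rows has at most $\eta k/2$ non-erased cells. These sets are disjoint for different pairs.

By Markov's inequality and independence, $\Pb_{ab}(F_{ab})\ge(1-q)^{l-2}/4\ge1/8$. For $\tau\in F_{ab}$ we have $U_a(\tau),U_b(\tau)\ge\eta k/2$, so \eqref{eq:lr} gives $\Pb_a(\tau)\wedge\Pb_b(\tau)\ge\frac{\eta q}2\Pb_{ab}(\tau)$. The answer on $\tau$ is wrong under at least one of $\Pb_a$ and $\Pb_b$. Therefore
\begin{align*}
\Pb(\hat A\ne a^*)\ge\frac1l\binom l2\frac{\eta q}{16}\ge\frac{\eta lq}{64}.
\end{align*}

\paragraph{Part (d).} Here $O$ is fixed. Under $\Pb_a$, the final value of $U_a$ is thus binomial with mean at least $2u$. By \eqref{eq:lr}, $\Pb_a(\hat A=a)\le32/(\eta kp)+\frac2{\eta q}\Pb_\emptyset(\hat A=a)$. Averaging over $a$ finishes the proof. \qed

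\subsection{Proof of Theorem~\ref{thm:lb}}
Let $K=400/\eta^3$ and $L=\sqrt{\log(2K)}$. Then $k\ge2K$ and $L\le2.1/\sqrt\eta$. Call $(p,q)\in(0,1-\eta/4]^2$ \textit{hard} if every player errs with probability greater than $\delta$. By Lemma~\ref{lem:reduction}, every hard pair satisfies
\begin{align}\label{eq:hard}
\theta+4/\sqrt\eta\ge\sqrt{\log(1/p)}+\sqrt{\log(1/q)}.
\end{align}
We repeatedly use that $\sqrt{\log x}\ge\sqrt{\log y}-L$ whenever $x,y\ge1$ and $x\ge y/(2K)$.

\paragraph{Search term.} We claim that $\theta+4/\sqrt\eta\ge\psis(k,l)-2L$. If $l\le4K$, the right-hand side is nonpositive. Otherwise, fix $m\in[1,k\wedge l]$ and take $p=\min\{1/2,2K/m\}$ and $q=K/(lp)$. Then $q\le1/2$, $kp\ge K$ and $lpq=K$. Proposition~\ref{prop:game}(a) bounds the success probability by $\eta/2$, so the pair is hard. Since $1/p\ge m/(2K)$ and $1/q\ge l/(2Km)$, the claim follows from \eqref{eq:hard}.

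\paragraph{Confidence term.} We claim that $\theta+4/\sqrt\eta\ge\psic(k,l,\delta)-3L$. If $\delta\ge1/(2K)$, this follows from the previous claim and \eqref{eq:psi-facts}. For $\delta<1/(2K)$, there are two cases.
\begin{itemize}
\item If $l\ge2Kk$, take $p=K\delta/k$ and $q=Kk/l$. By Proposition~\ref{prop:game}(b), the error is at least $\eta K\delta/8>\delta$. The right-hand side of \eqref{eq:hard} is at least $\psic-2L$.
\item If $l<2Kk$, take $p=1-\eta/4$ and $q=K\delta/l$. By Proposition~\ref{prop:game}(c), the error is at least $\eta K\delta/64>\delta$. The right-hand side of \eqref{eq:hard} is at least $\sqrt{\log(l/\delta)}-L\ge\psic-2L$.
\end{itemize}
Since $3L+4/\sqrt\eta\le11/\sqrt\eta$, this proves \eqref{eq:theta}.

\paragraph{Non-adaptive algorithms.} Take $p=K/k$ and $q=K/l$, both at most $1/2$. By Proposition~\ref{prop:game}(d), an oblivious player succeeds with probability at most $34/(\eta K)<\eta$. So \eqref{eq:hard} holds for this pair, which gives the last assertion. \qed

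\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}
There are at most $10h(h+1)\le20h^2$ probes. Each is run on at most $J$ distributions, because $\lceil m\rceil\lfloor J/(2m)\rfloor\le J$. By Lemma~\ref{lem:probe}, they use at most $20h^2\cdot5J\nu\le kn/h$ samples in total. It remains to prove correctness.

\subsection{Numerical bounds}
Since $\Lambda\ge\log4$, the hypotheses give $\Lambda\ge C_0h/4$ and $e^{\omega^2}\ge\Lambda^{C_0}$. For large $C_0$, every fixed polynomial in $\Lambda$ and $h$ that appears below is therefore at most $e^{\omega^2/4}$. We also have $J\ge4h$, $k/J\le10^5h^4$ and $\log(5/\delta)\le2\Lambda$. Consequently,
\begin{align}\label{eq:rho1}
\rho_1^2\le\log(k/\delta)+\omega^2,\qquad\rho_J^2\le\log\frac{e^2k}J+\frac{2\Lambda}{4h}\le\omega^2.
\end{align}
If $1\le M\le ke^{-\omega^2}$ and $j=\lfloor J/(2M)\rfloor+1$, then $J/(2M)\le j\le k$, and so
\begin{align}\label{eq:rho2}
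\rho_j^2\le\log M+\log\frac{2e^2k}J+\frac{4\Lambda k}Je^{-\omega^2}\le\log M+\omega^2.
\end{align}

\subsection{Concentration inequalities}
Let $\xi_a=(\hat\mu(a;Q_a^*)-\muDR(a))/\sigma$. Hoeffding's inequality gives $\Pb(\xi_a\ge x)\le e^{-x^2}$ for $x\ge0$. Define
\begin{align*}
Y_{a_i}=\frac1i\exp\Big(\min\big\{(\xi_{a_i})_+^2,\,2\Lambda\big\}-\omega^2\Big),\qquad Z_Q=1\wedge\sum_{a:\,Q_a^*=Q}Y_a.
\end{align*}
Each of the following events fails with probability at most $\delta/5$.

\begin{enumerate}[label=(E\arabic*)]
\item \emph{The initial index satisfies $u(a^*)\ge\muDR^*$.}

Failure requires, for some $j$, that $j$ of the $k$ independent empirical means of $a^*$ fall more than $\sigma\rho_j$ below their expectations. This has probability at most $\sum_j(ek/j)^je^{-j\rho_j^2}\le\frac\delta5\sum_{j\ge1}e^{-j}$.

\item \emph{For all $i$, $(\xi_{a_i})_+^2\le\log(i/\delta)+\omega^2$.}

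The failure probability is at most $\delta e^{-\omega^2}(1+\log l)$. On this event, the truncation at $2\Lambda$ in $Y_a$ has no effect. Moreover, $\xi_{a_i}\le\psi(k,i,\delta)+\omega$ by \eqref{eq:psi-facts}.

\item \emph{$\sum_QZ_Q<2h$.}

Integrating the tail gives $\Eb Y_{a_i}\le(1+2\Lambda)e^{-\omega^2}/i$. Hence $\sum_Q\Eb Z_Q\le\zeta\coloneqq e^{-3\omega^2/4}$. The $Z_Q$ lie in $[0,1]$ and are independent, because $Z_Q$ depends only on the samples from $Q$. By the Chernoff bound, the failure probability is at most $(e\zeta/(2h))^{2h}\le e^{-3\Lambda/2}$.

\item \emph{Every probe is accurate to within $\sigma\omega$ for all actions.}

Apply Lemma~\ref{lem:probe} conditionally on the past, with $\beta=\delta/(100h^2)$. Then $\log(10l^2/\beta)\le3\Lambda$ and $243\Lambda/\nu\le\sigma^2\omega^2$.
\end{enumerate}

Call a distribution \textit{wild} if $Z_Q=1$. Call an action $a$ \textit{tame} if $Q_a^*$ is not wild, and \textit{bad} if $\gap(a)>\epsilon$. On (E3), there are fewer than $2h$ wild distributions, and
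\begin{align}\label{eq:tame}
\sum_{a\text{ tame}}Y_a<2h.
\end{align}

Let $S_t$ be the set of \textit{survivors} after round $t$, namely the actions with $u(a)\ge\muDR^*$. The set $S_0$ refers to the initial index. Let $N_t$ be the number of tame bad actions in $S_t$. Both $S_t$ and $N_t$ are nonincreasing in $t$.

If $S_{t-1}\ne\emptyset$, choose consecutive grid points with $m_t^-\le|S_{t-1}|\le m_t^+$. Their ratio is $l^{1/h}\le e^{\omega^2}$, and in round $t$ we have
\begin{align*}
\Top(m_t^-)\subset S_{t-1}\subset\Top(m_t^+).
\end{align*}
Call round $t$ \textit{crowded} if $N_{t-1}>e^{-2\omega^2}|S_{t-1}|$. Call it \textit{unlucky} if $S_{t-1}\ne\emptyset$, it is not crowded, and the finalist drawn at $m_t^-$ is tame and bad. One more event fails with probability at most $\delta/5$.

\begin{enumerate}[label=(E\arabic*),start=5]
\item \emph{Fewer than $2h$ rounds are unlucky.}

Given the past, a round is unlucky with probability at most $e^{-2\omega^2}|S_{t-1}|/m_t^-\le e^{-\omega^2}$. A union bound over sets of $2h$ rounds bounds the failure probability by $2^{5h}e^{-2\Lambda}$.
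\end{enumerate}
From now on, assume (E1)--(E5).

\subsection{Peeling analysis}
By (E1) and (E4), $a^*$ always survives. We record two facts about a bad action $a=a_i$.

First, $a$ does not survive a round in which a set containing $Q_a^*$ is probed. After such a round, $u(a)\le\muDR(a)+2\sigma\omega<\muDR^*$ by (E4) and \eqref{eq:cond}.

Second, (E2) and \eqref{eq:cond} give $\hat\mu(a;Q_a^*)\le\muDR^*-5\sigma\omega$. Therefore
\begin{align}\label{eq:deep}
a\text{ is bad and }\hat\mu_{(J)}(a)\ge\muDR^*-\sigma\omega\quad\Longrightarrow\quad Q_a^*\in F_J(a).
\end{align}
By \eqref{eq:rho1}, every survivor satisfies $\hat\mu_{(J)}(a)\ge\muDR^*-\sigma\omega$.

\begin{lemma}[Counting hidden actions]\label{lem:count}
Suppose that $(M,j)$ is as in \eqref{eq:rho2}, or that $(M,j)=(k,1)$. Then at most $Me^{-4\omega^2}$ tame bad actions $a\in S_0$ have $Q_a^*\notin F_{j-1}(a)$.
\end{lemma}
\begin{proof}
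Let $m=Me^{-5\omega^2}$. At most $m$ actions $a_i$ have $i\le m$. Consider an action $a=a_i$ of the stated kind with $i>m$. Since $a\in S_0$, we have $\hat\mu(a;Q_a^*)\ge\hat\mu_{(j)}(a)\ge\muDR^*-\sigma\rho_j$. With \eqref{eq:cond}, this gives
\begin{align*}
\xi_a\ge\psi(k,i,\delta)+6\omega-\rho_j.
\end{align*}
Put $\kappa=M\wedge i\in[1,k\wedge i]$, $x=\log(M/\kappa)$ and $y=\log(\kappa/m)$. Then $x,y\ge0$ and $x+y=5\omega^2$.

In the first case, \eqref{eq:rho2} gives $\rho_j\le\sqrt{\log\kappa}+\sqrt{x+\omega^2}$. In the second case, $\kappa=k\wedge i$ and \eqref{eq:rho1} gives $\rho_j\le\sqrt{\log(\kappa/\delta)}+\sqrt{x+\omega^2}$. In both cases, $\sqrt{\log(i/m)}\le\sqrt{\log(i/\kappa)}+\sqrt y$. Using $\psis$ in the first case and $\psic$ in the second, we obtain
\begin{align*}
\rho_j+\sqrt{\log(i/m)}\le\psi(k,i,\delta)+\sqrt{x+\omega^2}+\sqrt y\le\psi(k,i,\delta)+4\omega.
\end{align*}
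Thus $\xi_a\ge\sqrt{\log(i/m)}+2\omega$, and so $Y_a\ge e^{3\omega^2}/m$. By \eqref{eq:tame}, there are at most $2hme^{-3\omega^2}\le m$ such actions. The total is at most $2m\le Me^{-4\omega^2}$.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
At most $h$ rounds are crowded.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:count} with $(M,j)=(k,1)$ gives $N_0\le ke^{-4\omega^2}$. Suppose that round $t$ is crowded, and let $M=m_t^+$. Then
\begin{align*}
1\le M\le e^{\omega^2}|S_{t-1}|\le e^{3\omega^2}N_{t-1}\le ke^{-\omega^2}.
\end{align*}
Let $j=\lfloor J/(2M)\rfloor+1$. The wide probe at $M$ covers $F_{j-1}(a)$ for every $a\in S_{t-1}$. A bad action that survives the round must therefore have $Q_a^*\notin F_{j-1}(a)$. By Lemma~\ref{lem:count},
\begin{align*}
N_t\le Me^{-4\omega^2}\le e^{-\omega^2}N_{t-1}.
\end{align*}
Since $N_0\le l<e^{h\omega^2}$, the count is zero after $h$ crowded rounds. No later round can be crowded.
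\end{proof}

\subsection{UE-P correctness}
We first show that some finalist is not bad. By Lemma~\ref{lem:progress} and (E5), more than $2h$ rounds are neither crowded nor unlucky. In each such round $t$, the finalist $b$ drawn at $m_t^-$ is a survivor, and if it is bad then $Q_b^*$ is wild.

In that case, \eqref{eq:deep} shows that the deep probe covers $Q_b^*$. This removes every bad action $a$ with $Q_a^*=Q_b^*$, so each wild distribution accounts for at most one such round. There are fewer than $2h$ wild distributions. Hence some finalist $b\in S_0$ has $\gap(b)\le\epsilon$.

By (E4), the score of this finalist is at least
\begin{align*}
\min\{\muDR(b)-\sigma\omega,\ \muDR^*-\sigma\omega-\epsilon\}\ge\muDR^*-\epsilon-\sigma\omega.
\end{align*}
The same bound therefore holds for the score of $\Aout$.

If $\Aout$ is not bad, both conclusions hold. If it is bad, its score gives $\hat\mu_{(J)}(\Aout)\ge\muDR^*-\sigma\omega$, so by \eqref{eq:deep} its deep probe covered $Q^*_{\Aout}$. Its score is then at most $\muDR(\Aout)+\sigma\omega$, which yields $\gap(\Aout)\le\epsilon+2\sigma\omega$. For $\epsilon=0$ this contradicts \eqref{eq:cond}, so $\Aout$ is optimal. \qed

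\section{Proofs of Section~\ref{sec:sharp}}\label{app:sharp}

\subsection{Proof of Theorem~\ref{thm:main}}
By \eqref{eq:psi-facts}, $\lambda\le2\Lambda$. The hypotheses thus imply that $k$, $\lambda$ and $\Gamma$ tend to infinity.

For the upper bound, let
\begin{align*}
g=\min\{\lambda/\log\Lambda,\ \lambda k^{1/5}/\Lambda\}^{1/2}\to\infty,\qquad h=\lceil g\Lambda/\lambda\rceil.
\end{align*}
Then $h\to\infty$, and eventually $h\log\Lambda/\Lambda$ and $h/k^{1/5}$ are at most $2/g$. So Theorem~\ref{thm:ub} applies, with $\omega^2\le\lambda/g$. Take $\epsilon=0$ and $n=\lceil\Gamma(1+6/\sqrt g)^2/2\rceil$. For every $i\ge2$,
\begin{align*}
\sqrt{2n}\,\Delta_i\ge\sqrt\Gamma\,\Delta_i+6\sqrt{\lambda/g}\ge\psi(k,i,\delta)+6\omega.
\end{align*}
Hence $T^*\le(1+1/h)kn=(1+o(1))k\Gamma/2$.

For the lower bound, let $i$ attain the maximum in $\Gamma$, so that $\psi(k,i,\delta)^2\ge\lambda\to\infty$. Take the planted instances with $i$ actions and gap $\Delta_i$, and add $l-i$ actions whose reward is identically zero. These instances respect the profile, and the added actions carry no information. For each fixed $\eta$, Theorem~\ref{thm:lb} gives $T^*\ge(1-\eta-o(1))k\Gamma/2$. Now let $\eta\to0$. \qed

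\subsection{Proof of Corollary~\ref{cor:jump}}
Suppose that $c<2$, and fix $\eta$ so small that $c/(1-\eta)<2$. Since $\psis(k,l)=\sqrt{2\log l}$, inequality \eqref{eq:theta} eventually fails for $\delta=1-\eta$. Thus $p^*\ge1-\eta$ eventually, and $\eta$ can be arbitrarily small.

Suppose that $c>2$. For fixed $d>0$, we have $\psi(k,l,l^{-d})^2=\max\{2,1+d\}\log l$. By Theorem~\ref{thm:main}, eventually $p^*\le l^{-d}$ if $d<c-1$, and $p^*\ge l^{-d}$ if $d>c-1$. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}
\paragraph{Lower bounds.} Let $\phi$ denote $\psis(k,l)$ in case (a) and $\sqrt{\log k}+\sqrt{\log l}$ in case (b). Fix $\eta\in(0,1/2]$ and set $\Delta=(1-\eta)\phi\sqrt{k/(2T)}$, which tends to zero. Then $\theta=(1+o(1))\sqrt{1-\eta}\,\phi$, which is eventually less than $\phi-11/\sqrt\eta$. By Theorem~\ref{thm:lb}, the error probability exceeds $1-\eta$ on some planted instance. The regret there is at least $(1-\eta)\Delta$. Now let $\eta\to0$.

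\paragraph{Upper bound in (b).} Run UE with $n=\lfloor T/k\rfloor$. Its output satisfies
\begin{align*}
\gap(\Aout)\le\max_Q\{\mu(a^*;Q)-\hat\mu(a^*;Q)\}+\max_a\{\hat\mu(a;Q_a^*)-\mu(a;Q_a^*)\}.
\end{align*}
Each difference is centered and sub-Gaussian with variance proxy $1/(4n)$. The maximal inequality bounds the expectation by $(\sqrt{\log k}+\sqrt{\log l})/\sqrt{2n}$.

\paragraph{Upper bound in (a).} Let $\delta=1/\log l$. Let $h\to\infty$ slowly enough that Theorem~\ref{thm:ub} applies and $h^2\delta\to0$. Run UE-P with
\begin{align*}
n=\Big\lfloor\frac T{k(1+6/h)}\Big\rfloor,\qquad\epsilon=\sigma\big(\psi(k,l,\delta)+6\omega\big),
\end{align*}
and call its output $A$. Condition \eqref{eq:cond} holds on every instance, because $\psi$ is nondecreasing in $i$. With probability at least $1-\delta$, we therefore have
\begin{align*}
\gap(A)\le\epsilon'\coloneqq\epsilon+2\sigma\omega=(1+o(1))\psis(k,l)\sqrt{k/(2T)},
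\end{align*}
where the last step uses \eqref{eq:psi-facts}.

To control the regret on the remaining event, let $e=\Probe(\Uc,\lfloor n/h\rfloor)$. This fits within the budget. Its largest error $V=\max_a|e(a)-\muDR(a)|$ is independent of $A$. Integrating Lemma~\ref{lem:probe} gives $\Eb V^2\lesssim h\log l/n\lesssim h\epsilon'^2$.

Output $A$ if $e(A)\ge\max_ae(a)-(h^2+1)\epsilon'$, and otherwise output a maximizer of $e$. The gap of the output is always at most $(h^2+1)\epsilon'+2V$. If $\gap(A)\le\epsilon'$, then $A$ is replaced only when $2V>h^2\epsilon'$, and its replacement has gap at most $2V$. Therefore
\begin{align*}
\Eb\,\gap(\Aout)\le\epsilon'+\frac{4\,\Eb V^2}{h^2\epsilon'}+\delta\big((h^2+1)\epsilon'+2\,\Eb V\big)=(1+o(1))\epsilon',
\end{align*}
uniformly over instances. \qed

\end{document}
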